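# Beyond Tame Cutsets in EF1 Fair Division of Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vertices of a connected graph are to be divided among $n$ agents so that all shares are connected and the division is EF1 (envy-free up to one item). Chen and Zwicker showed that a *cutset* rules out such divisions, for each $n$ in its critical interval, under some common monotone valuation. They obtained a common additive (CA) valuation when the cutset is *tame*, that is, has at most one type-II member.

We strengthen both statements. For the first, we weaken the hypothesis to a path-packing condition and take the valuation to be a weighted rank function of a partition matroid. For the second, we show that a CA valuation suffices in three cases: the cutset's contact graph is a forest; it has exactly two type-II members, one of which has three contacts; or $n\le4$.

The CA conclusion can fail with a single cycle in the contact graph, with every other list of contact numbers for two or more type-II members, and for every $n\ge5$. In particular, one 16-vertex graph guarantees connected EF1 allocations for any number of CA agents, but not for five agents with a common submodular valuation.

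## 1 Introduction

An interval of cake can be divided without envy so that everyone receives a single subinterval. With indivisible goods envy may be unavoidable, and one asks instead for *envy-freeness up to one good*, or EF1 [4]. Fair division of graphs [3] combines the two settings: the goods are vertices, and every share must be connected.

A graph with a Hamiltonian path admits connected EF1 allocations for any number of agents with monotone valuations [1, 6]. In the negative direction, Chen and Zwicker found a general obstruction. Its terms are defined in Section 2.

**Proposition 1** ([5, Theorem 1]). *Let $n$ lie in the critical interval of a cutset of a connected graph. Then some common monotone (CM) valuation admits no connected EF1 allocation for $n$ agents. If the cutset is tame, some common additive (CA) valuation admits none.*

They also found a CA valuation for one non-tame example, their Graph VI, by an argument special to that graph. They suggested that the difference between CA and CM might matter with more than two agents.

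**Question 1.** Is tameness needed in Proposition 1? If so, how far can it be relaxed, and which valuations suffice without it?

**Our contributions.** Theorem 1 improves both halves of Proposition 1. Part (a) replaces cutsets by a strictly weaker hypothesis. It also replaces monotone valuations by *partition valuations*, which are additive except that duplicates of a good add nothing. Part (b) gives CA valuations under three conditions. The first includes all tame cutsets and allows arbitrarily many type-II members.

Theorem 2 shows that tameness cannot simply be dropped. Together, the two theorems determine exactly when the CA conclusion follows from the number of agents alone, namely when $n\le4$. They also determine exactly when it follows from the number of type-II members and their pass-through numbers.

Among the counterexamples are graphs that guarantee EF1 for every number of CA agents despite having cutsets. Consequently, for each $n\ge5$, strictly more graphs guarantee EF1 under CA valuations than under CM valuations.

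**Related work.** Bilò et al. [1] characterized the graphs that guarantee EF1 for two agents, where CA and CM give the same answer. Bousquet, Connor, Totschnig and Zeitoun [2] recently found graphs without Hamiltonian paths that guarantee EF1 for any number of CM agents. By Proposition 1 those graphs have no cutsets, so they do not address Question 1.

Our negative results build on the comparison in [5] between a deprived and a privileged agent. Our positive results use the trimming argument of [1] for identical valuations on a path. They also use two devices that appear in [2]: choosing a nearly Hamiltonian ordering according to the valuation, and enlarging a poorest share. The packing number in Theorem 1(a) is the subject of Mader's min–max theorem [8], although our proofs do not need that theorem.

**Paper outline.** Section 2 fixes definitions. Section 3 proves the main theorem, and Section 4 gives the counterexamples. Section 5 lists open questions.

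## 2 Preliminaries: EF1 Divisions and Cutsets

Throughout, $G=(V,E)$ is finite and connected. A vertex set is *connected* if it is empty or induces a connected subgraph. An *allocation* partitions $V$ into connected *shares* $A_1,\dots,A_n$. All agents have the same monotone valuation $v:2^V\to\mathbb R_{\ge0}$, with $v(\emptyset)=0$.

**Definition 1.** An allocation is *EF1* if, whenever $v(A_i)<v(A_j)$, some $u\in A_j$ satisfies $v(A_i)\ge v(A_j-u)$. It is $\mathrm{EF1}_{\rm outer}$ if $u$ can always be chosen with $A_j-u$ connected. The valuation $v$ *blocks* $n$ if there is no EF1 allocation for $n$ agents.

A *partition valuation* is given by disjoint groups of vertices, each with a positive price. The value of a set is the total price of the groups it meets. Such a function is a weighted rank function of a partition matroid. It satisfies gross substitutes and is submodular [7].

We restate the cutsets of [5], collecting their type-I members into one set $X$.

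**Definition 2.** A *cutset* is given by a partition of $V$ into a possibly empty set $X$, *type-II members* $C_1,\dots,C_t$, and nonempty *parts* $H_1,\dots,H_m$, subject to the following conditions.

1. No edge joins two different parts or two different type-II members.
2. For all $i,j$, at most one vertex of $C_i$ has a neighbor in $H_j$. If there is one, it is the *contact* of $H_j$ in $C_i$, and $H_j$ *touches* $C_i$. Different parts have different contacts.
3. Each $C_i$ is connected and has $2\tau_i+1\ge3$ contacts. We call $\tau_i$ its *pass-through number*.
4. The *valence* $\nu=|X|+\sum_i\tau_i$ is at most $m-2$.

The *critical interval* consists of the integers $n$ with $\nu<n<m$. The cutset is *tame* if $t\le1$.

From now on, "member" means type-II member. Following a similar relaxation in [5], a *loose cutset* need only satisfy conditions 1 and 2. A member with $d$ contacts then contributes $\lfloor d/2\rfloor$ to the valence.

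**Definition 3.** The *contact graph* is the bipartite graph on the members and parts that has one edge for each contact. Its *cycle rank* $\rho$ is the least number of edges whose deletion leaves a forest.

Every tame cutset has $\rho=0$.

The *zone* $Z_j$ consists of $H_j$ and its contacts. Distinct zones are disjoint. A set is *confined* if it avoids $X$ and meets at most one zone.

**Lemma 1.** *In a loose cutset, let a connected set $A$ avoid $X$ and meet both $Z_j$ and another zone. Then $A$ contains two contacts in one member, one of them the contact of $H_j$. Consequently, if $n>\nu$, every allocation for $n$ agents has a confined share.*

*Proof.* Take a shortest path in $A$ from $Z_j$ to another zone. If it is a single edge, conditions 1 and 2 force its ends to be contacts in one member. Otherwise its inner vertices are non-contact vertices of members. All neighbors of such a vertex lie in its own member or in $X$, so again the ends are contacts in one member.

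Thus every unconfined share contains a vertex of $X$ or two contacts of one member. At most $\nu$ disjoint sets can do so. ∎

## 3 Terminal Sets and Main Obstruction Theorem

**Definition 4.** Let $T$ be an independent set of vertices, called *terminals*. A *$T$-path* joins two distinct terminals and has no inner vertex in $T$. Let $\kappa(T)$ be the largest number of $T$-paths with pairwise disjoint interiors.

Our new hypothesis is $\kappa(T)<n<|T|$. It can hold when no cutset applies.

**Example 1.** Take a clique on $c_1,\dots,c_5$. Attach a leaf $t_i$ to $c_i$ for $i=1,2,3$, and join a vertex $t_4$ to $c_4$ and $c_5$. For $T=\{t_1,\dots,t_4\}$, every $T$-path uses at least two clique vertices. Hence $\kappa(T)<3<|T|$.

Suppose a cutset had $\nu<3<m$. Deleting at most two vertices leaves at most three components, so there is a member $C$. It is connected and has at least three vertices, so it contains two clique vertices. Every clique vertex therefore lies in $C\cup X$, and the parts are the four sets $\{t_i\}$. All vertices of $C$ are now contacts, and their number is odd and at most four. Thus $|C|=3$ and $|X|=2$, which gives $\nu=3$, a contradiction.

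### 3.1 Main theorem

**Theorem 1 (Main Theorem).** *Let $G$ be a finite connected graph.*

**(a)** *If $T$ is independent and $\kappa(T)<n<|T|$, then a common partition valuation with prices in $\{1,2\}$ blocks $n$. Such a $T$ exists whenever $n$ lies in the critical interval of a cutset.*

**(b)** *Let $n$ lie in the critical interval of a cutset with valence $\nu$ and cycle rank $\rho$. A CA valuation blocks $n$ in each of the following cases:*

- *(i) $n>\nu+\rho$, which covers the whole interval when the contact graph is a forest;*
- *(ii) there are exactly two type-II members, and one has pass-through number $1$;*
- *(iii) $n\le4$.*

*Proof of (a).* Let $Y$ be the set of vertices with at least two neighbors in $T$. For $h\in T$, let $N_h$ be the set of vertices whose only neighbor in $T$ is $h$. Define
$$v(A)=2\,|A\cap(T\cup Y)|+|\{h\in T: A\cap N_h\neq\emptyset\}|.$$
This is a partition valuation, and removing a vertex lowers a value by at most $2$.

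We claim that every connected $A$ with $v(A)\ge4$ contains the interior of a $T$-path. A vertex of $Y$ is such an interior, so suppose $A$ avoids $Y$. Each set $\{h\}\cup N_h$ contributes at most $3$, so $A$ meets two of them. A shortest path in $A$ between two of these sets contains no terminal, because every neighbor of $h$ in $A$ lies in $N_h$. It therefore extends at both ends to a $T$-path, proving the claim.

Since $n>\kappa(T)$, every allocation has a share worth at most $3$. Since $n<|T|$, some share contains two terminals $h,h'$. That share meets $Y$ or meets both $N_h$ and $N_{h'}$. It is worth at least $6$, and at least $4$ after any vertex is removed. So the allocation is not EF1.

Finally, given a cutset, let $T$ contain one vertex from each part. By Lemma 1, the interior of each $T$-path contains a vertex of $X$ or two contacts of one member. Hence $\kappa(T)\le\nu$, while $|T|=m$. ∎

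For part (b), consider a loose cutset with $\nu<n<m$, and fix terminals $h_j\in H_j$. A share containing at least two terminals is *privileged*. Every allocation has one.

Give the contacts positive weights $\omega$, and write $\omega(A)$ for the total weight of the contacts in $A$. The *load* of $H_j$ is $\omega(Z_j)$, and $\Lambda$ denotes the largest load. Fix $L>\omega(V)$. The *standard valuation* is the additive valuation that gives $L$ to each terminal and each vertex of $X$, gives the contacts their weights, and gives $0$ to all other vertices.

**Claim 1.1.** *Suppose an allocation is EF1 for the standard valuation, and let $A$ be a privileged share. Then $A$ avoids $X$, has exactly two terminals, and satisfies $\omega(A)\le\Lambda$. Moreover, every share is worth at least $L+\omega(A)$.*

*Proof.* By Lemma 1 some share is confined, so it is worth at most $L+\Lambda<2L$. No share can therefore contain three vertices of value $L$. Removing any vertex from $A$ leaves at least $L+\omega(A)$, which gives the remaining assertions. ⋄

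*Proof of (b)(i).* Move $\rho$ suitable contacts into $X$. This gives a loose cutset of valence at most $\nu+\rho<n$ whose contact graph is a forest. It suffices to treat such loose cutsets.

Root each nontrivial tree at a part. Let $N(C)$ count the members in the subtree rooted at the member $C$, including $C$ itself. Put $M=2t+1$, and assign weights as follows.

- The contact between $C$ and its parent part has weight $N(C)$.
- The contact between $C$ and a child part $H$ has weight $M-\sum N(C')$, where the sum runs over the children $C'$ of $H$.

Non-root parts have load $M$, and all other parts have load at most $t$. Two contacts of the second kind weigh at least $2(M-t)>M$ together. One contact of each kind in the same member $C$ weigh $M+N(C)-\sum N(C')>M$ together.

So any two contacts of one member outweigh $\Lambda$. By Lemma 1 and Claim 1.1, no allocation is EF1 for the standard valuation. ∎

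*Proof of (b)(ii).* Let the members be $P$ and $Q$, where $Q$ has three contacts. Give the contacts in $Q$ weight $4$. Give a contact in $P$ weight $3$ if its part touches $Q$, and weight $5$ otherwise. Then $\Lambda\le7$.

Suppose an allocation is EF1 for the standard valuation. By Lemma 1 and Claim 1.1, every privileged share has exactly two contacts, both of weight $3$, and they belong to the parts of its two terminals. In particular, every share is worth at least $L+6$.

The terminals of the $m-3$ parts not touching $Q$ therefore lie in distinct, unprivileged shares. These parts have load at most $5$, so none of these shares is confined. By Lemma 1, each contains a vertex of $X$ or two contacts of $P$. A privileged share also contains two contacts of $P$. Hence $m-2\le|X|+\tau_P=\nu-1$, contradicting $m\ge\nu+2$. ∎

### 3.2 At most four agents

*Proof of (b)(iii).* Here $\nu\le3$. If there are at most two members, (i) or (ii) applies. Otherwise $n=4$, $X=\emptyset$, and there are three members $P,Q,R$, each with three contacts. The contact graph is connected because $G$ is. It has nine edges, so $\rho=7-m$. If $m=7$, then (i) applies.

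Suppose $m=6$, so there is exactly one cycle. Some member on it touches a part that touches no other member. Indeed, if the cycle has length six, the three parts off the cycle have one contact each. If it has length four, its two members have distinct third parts, and the remaining member touches at most one of these.

Absorb such a part into its member, and move one of that member's two remaining contacts into $X$. The result is a loose cutset with five parts, valence $3$, and a forest as contact graph. The proof of (i) applies to it.

It remains to treat $m=5$. The degrees of the parts in the contact graph sum to nine. Up to renaming, there are four possibilities for the indices of the parts touched by $P,Q,R$:

- degrees $(2,2,2,2,1)$ give pattern A: $123,\ 124,\ 345$;
- degrees $(3,2,2,1,1)$ give pattern B: $124,\ 123,\ 135$, or pattern C: $123,\ 123,\ 145$;
- degrees $(3,3,1,1,1)$ give pattern D: $123,\ 124,\ 125$.

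**Case 1: patterns A, B and C.** Use the standard valuation with the following contact weights, listed for $H_1,\dots,H_5$.

| Pattern | $P$ | $Q$ | $R$ | Loads |
|---|---|---|---|---|
| A | 10, 10, 11, –, – | 10, 10, –, 11, – | –, –, 8, 8, 15 | 20, 20, 19, 19, 15 |
| B | 10, 13, –, 22, – | 14, 18, 18, –, – | 10, –, 13, –, 22 | 34, 31, 31, 22, 22 |
| C | 2, 2, 2, –, – | 2, 2, 2, –, – | 1, –, –, 3, 3 | 5, 4, 4, 3, 3 |

In an EF1 allocation every share is worth at least $L$, so it contains a terminal. Thus one share $A$ has two terminals $h_j,h_k$, and the others have one each.

In every row, any four contacts outweigh $\Lambda$. Applying Lemma 1 to $Z_j$ and to $Z_k$, we see that $A$ contains the contacts of $H_j$ and $H_k$ in a single member. Some other share is confined, so this pair weighs at most the largest load of the other three parts. Only the following pairs pass this test.

- In A, the pair $3,4$ in $R$, of weight $16$. The share of $h_5$ is then confined, with load $15$.
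- In B, the pair $1,2$ in $P$ or the pair $1,3$ in $R$, of weight $23$. The share of $h_4$ or $h_5$, respectively, is then confined, with load $22$.
- In C, any pair other than $4,5$, of weight $4$. At most one share has two contacts of $R$, so the share of $h_4$ or of $h_5$ is confined, with load $3$.

Each possibility contradicts the last assertion of Claim 1.1.

**Case 2: pattern D.** Here we use a different additive valuation. Call the contacts of $H_1$ and $H_2$ *light*.

- The terminals $h_1,\dots,h_4$ and the contacts of $H_3,H_4$ have value $23$.
- The terminal $h_5$ and the contact of $H_5$ have value $25$.
- Light contacts have value $8$ in $P$ and $Q$, and value $14$ in $R$.

All other vertices have value $0$. The five zones are worth $53,53,46,46,50$.

Suppose an allocation is EF1. Some share is confined, hence worth at most $53$. A privileged share containing $h_j$ with $j\ge3$ would contain the contact of $H_j$ and a light contact. It would retain at least $23+23+8=54$ after any removal. So one share $A$ contains $h_1,h_2$, and $h_3,h_4,h_5$ lie in the three other shares.

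The sets $P\cup H_3$, $Q\cup H_4$ and $R\cup H_5$ are pairwise nonadjacent. A shortest $H_1$–$H_2$ path in $A$ therefore uses both light contacts of one member. If that member is $R$, the share of $h_5$ is confined and worth at most $50$. But $A$ retains at least $23+28=51$ after any removal, so this is impossible.

By symmetry, assume the member is $P$. The share of $h_3$ is then confined, has no light contact, and is worth at most $46$. Of the four light contacts in $Q\cup R$:

- $A$ has none, or it would retain at least $23+8+8+8=47$;
- the share of $h_5$ has at most one, or by Lemma 1 it would retain at least $25+14+8=47$;
- the share of $h_4$ has at most two, or it would retain at least $23+8+8+14=53$.

One of the four is unallocated, a contradiction. ∎

## 4 Counterexamples for Additive Valuations

An *exception* is a cutset of a graph $G$, together with an $n$ in its critical interval, such that $G$ has an $\mathrm{EF1}_{\rm outer}$ allocation for $n$ agents under every CA valuation.

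**Theorem 2.** *There are exceptions*

1. *with cycle rank $1$;*
2. *with any prescribed type-II pass-through numbers $\tau_1\ge\dots\ge\tau_t\ge1$, provided $t\ge3$, or $t=2$ and $\tau_2\ge2$;*
3. *with any prescribed $n\ge5$.*

The lists in item 2 are exactly those that are neither tame nor covered by Theorem 1(b)(ii). We establish two positive results and then deduce Theorem 2.

### 4.1 Dividing a nearly linear list

Let $w$ be the common additive valuation, and call $w(A)$ the *weight* of $A$. A fixed allocation is $\mathrm{EF1}_{\rm outer}$ for a closed set of weight vectors, and there are finitely many allocations. We may therefore assume that all vertex weights are positive and that distinct sets have distinct weights.

Let $\theta>0$. A *list* is a sequence of distinct vertices. We use three terms.

- A connected set $U$ is *$\theta$-tight* if $w(U-u)\le\theta\le w(U)$ for some $u\in U$ with $U-u$ connected.
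- A list is *$\theta$-linear* if every initial segment is connected, and every segment preceded by total weight at least $\theta$ is a path in the listed order.
- A list is *$(k,\theta)$-rich* if it can be cut into $k$ segments, each of weight at least $\theta$.

A partition of $V$ into $\theta$-tight sets is $\mathrm{EF1}_{\rm outer}$. A $\theta$-linear list is also $\theta'$-linear for every $\theta'\ge\theta$.

**Lemma 2.** *Let $\sigma$ be $\theta$-linear and $(k,\theta)$-rich, with $k\ge1$.*

1. *If $\mu$ is the largest number for which $\sigma$ is $(k,\mu)$-rich, then $\sigma$ can be cut into $k$ segments that are $\mu$-tight.*
2. *If $u\in\sigma$ and $\sigma-u$ is $\theta$-linear, then $\sigma$ can be cut into $k$ segments that are $\theta$-tight, or $\sigma-u$ is $(k,\theta)$-rich.*

*Proof.* Given a cut and a distinguished segment, *trim* it as follows. Starting at the left, shorten each earlier segment to its shortest initial part that has the required weight, passing the excess to the next segment. Do the same from the right for the later segments. The distinguished segment only grows.

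For item 1, take an optimal cut and distinguish its unique segment of weight $\mu$. Trim, requiring weight greater than $\mu$. By maximality of $\mu$, the distinguished segment still has weight $\mu$. The first segment is an initial segment of $\sigma$, and the others are paths. Each trimmed segment is $\mu$-tight, as witnessed by its end nearest the distinguished segment. The distinguished segment is $\mu$-tight, as witnessed by its last vertex.

For item 2, take a cut with all weights at least $\theta$, and distinguish the segment containing $u$. Trim, requiring weight at least $\theta$. As before, the trimmed segments are $\theta$-tight. Let $M$ be the resulting distinguished segment. Both $M$ and $M-u$ are connected, by linearity of $\sigma$ and $\sigma-u$. If $w(M-u)\le\theta$, then $M$ is $\theta$-tight. Otherwise $\sigma-u$ is $(k,\theta)$-rich. ∎

### 4.2 Two cliques

For $\ell\ge1$, the graph $G_\ell$ consists of:

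- cliques $P=\{g,x_1,x_2,x_3,x_4\}$ and $Q=\{g',y_1,y_2,y_3,y_4\}$;
- leaves $a$ and $a'$, attached to $g$ and $g'$ respectively;
- paths $x_ih_iy_i$ for $i=1,2,3$, and a path $x_4r_1\cdots r_\ell y_4$.

Thus $G_1$ has 16 vertices. It is Graph VI of [5] with four connecting paths in place of two.

**Theorem 3.** *For all $\ell,n\ge1$ and every CA valuation, $G_\ell$ has an $\mathrm{EF1}_{\rm outer}$ allocation for $n$ agents.*

*Proof.* The cases $n=1$ and $n\ge|V|$ are trivial. Suppose that $2\le n<|V|$ and that no such allocation exists.

A *state at level $\theta$* is a partition $(U_1,\dots,U_s;\sigma)$ of $V$, with $0\le s<n$, in which the sets $U_i$ are $\theta$-tight and the list $\sigma$ is $\theta$-linear and $(n-s,\theta)$-rich.

**Claim 3.1.** *Every state has $s\ge1$. Its level can be raised to any number up to $\min_i w(U_i)$.*

*Proof.* Apply Lemma 2(1) to $\sigma$. If $s=0$ or $\mu\le\min_iw(U_i)$, we obtain a partition of $V$ into $n$ sets that are $\mu$-tight, contrary to assumption. So $s\ge1$ and $\mu>\min_iw(U_i)$. Tightness, linearity and richness then all persist up to that minimum. ⋄

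**Claim 3.2.** *Each of the following operations turns a state at level $\theta$ into a state.*

- **Move.** If $\sigma-u$ is $\theta$-linear, move $u$ to any position that gives a $\theta$-linear list.
- **Grow.** If $\sigma-u$ is $\theta$-linear and $u$ has a neighbor in the lightest $U_i$, raise the level to $w(U_i)$ and transfer $u$ to $U_i$.
- **Split.** If $\sigma$ is a path and $n-s\ge2$, make an initial segment of weight exactly $\theta$ into a new set $U_{s+1}$.
- **Join.** Put all vertices of some $U_i$ in front of $\sigma$, in an order that gives a $\theta$-linear list.

*Proof.* For Move and Grow, Lemma 2(2) shows that $\sigma-u$ is rich at the level concerned, since its other alternative would give an $\mathrm{EF1}_{\rm outer}$ allocation. Reinserting $u$ preserves richness. In Grow, $u$ witnesses tightness of the enlarged set. For Split, the removed vertices lie in the first segment of any rich cut. For Join, $U_i$ supplies the extra segment. ⋄

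Number the three short paths so that $x_3h_3y_3$ is heaviest, and let $\gamma$ be its weight. By additivity,
$$w(h_2y_2y_1)+w(h_1x_1x_2)=w(x_1h_1y_1)+w(x_2h_2y_2)<2\gamma .$$
An automorphism exchanging the cliques and the indices $1,2$ exchanges the two sets on the left. So we may assume
$$\beta:=w(h_2y_2y_1)<\gamma .$$
Put $\alpha=w(a\,g\,x_2)$, and let $\pi$ be the path $x_4r_1\cdots r_\ell y_4g'a'$. Brackets below mark vertices that may be absent from a list.

**Case 1: $\alpha<\gamma$.** Let $K=\{a,g,x_2,h_2\}$. The list
$$\sigma_1=a\,g\,x_2h_2\;x_3h_3y_3\,y_2y_1h_1x_1\,\pi$$
contains all vertices and is $\theta$-linear for every $\theta>\alpha$. We show that it is $(n,\theta)$-rich for some such $\theta$, contradicting Claim 3.1. For $n=2$, take $\theta=\min\{w(K),\gamma\}$.

For $n\ge3$, start with $U=\{h_3\}$ and the path
$$a\,g\,x_2h_2y_2y_3y_1h_1x_1x_3\,\pi .$$
This is a state whose level is the least vertex weight. The list remains a path when $x_3$ or $y_3$ is deleted. While $w(U)<\alpha$, grow $U$, first by $x_3$ and then by $y_3$. These two vertices suffice because $\gamma>\alpha$.

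Raise the level to $\alpha$, split off $a\,g\,x_2$, and grow that set by $h_2$. We reach the state
$$(U,K;\ y_2[y_3]\,y_1h_1x_1[x_3]\,\pi).$$
If $y_3\notin U$, move $y_3$ to the front. Join $U$ in the order inherited from $x_3h_3y_3$. If $x_3$ was not in $U$, now move $x_3$ to the front. All lists in these steps are paths.

Finally, raise the level to $w(K)>\alpha$ and join $K$. The resulting list is $\sigma_1$, as required.

**Case 2: $\alpha>\gamma$.** Let $K=\{h_2,y_2,y_1,h_1\}$. We first obtain a state
$$(W;\ h_2y_2y_1h_1\;y_3h_3x_3\,x_1[x_2][g]\,\pi)\tag{1}$$
at a level above $\beta$, where $W$ is a nonempty initial segment of $a\,g\,x_2$. Its list is $\theta$-linear for every $\theta>\beta$.

For $n\le3$, let $W$ be the shortest initial segment of $a\,g\,x_2$ heavier than $\beta$. Then (1) is a state at level $\min\{w(W),w(K),\gamma\}$.

For $n\ge4$, start at the least vertex weight with $U=\{h_3\}$, $W=\{a\}$, and the path
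$$h_2y_2y_1h_1x_1x_2\,g\,x_3\,x_4r_1\cdots r_\ell\, y_4y_3g'a' .$$
The list remains a path after deleting any of $x_3,y_3,g,x_2$. While the lighter of $U,W$ weighs less than $\beta$, grow it. Use $x_3,y_3$ in that order for $U$, and $g,x_2$ in that order for $W$. These suffice because $\alpha,\gamma>\beta$.

Raise the level to $\beta$, split off $h_2y_2y_1$, and grow that set by $h_1$ to form $K$. If $x_3\notin U$, move $x_3$ to the front. Join $U$ in the order inherited from $y_3h_3x_3$. If $y_3$ was not in $U$, now move $y_3$ to the front. Again all these lists are paths. Distinct sets have distinct weights, so $\min\{w(W),w(K)\}>\beta$. Raising the level to this minimum and joining $K$ gives (1).

From (1), grow $W$ by the remaining vertices among $g,x_2,x_1$, in that order. Then raise the level to $\theta=w(a\,g\,x_2x_1)>\alpha$. The list is now
$$h_2y_2y_1h_1y_3h_3x_3\,\pi .$$
Deleting $h_2$ leaves a $\theta$-linear list, which is $(n-1,\theta)$-rich by Lemma 2(2). Since $w(y_2y_1)<\theta$, the first segment of a rich cut contains $y_2,y_1,h_1$. Reversing these three vertices therefore preserves richness. Hence
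$$a\,g\,x_2h_2x_1\;\;h_1y_1y_2y_3h_3x_3\,\pi$$
is $(n,\theta)$-rich. It contains all vertices and is $\theta$-linear because $\theta>\alpha$. This contradicts Claim 3.1. ∎

### 4.3 Three triangles

Define $\Gamma$ from the nine-cycle $x_1h_1y_1x_2h_2y_2x_3h_3y_3$. For each $i$ modulo $3$, add a vertex $g_i$ adjacent to $y_i$ and $x_{i+1}$, and a vertex $a_i$ adjacent to $g_i$. Finally, add a vertex $z$ that is *universal*, meaning adjacent to all others.

We may extend $\Gamma$ by *gadgets*. Each gadget has a new path $b\,p\,q\,d$ and a new vertex $z'$.

- A gadget of the *first kind* also has the edge $qy_1$.
- A gadget of the *second kind* also has a new vertex $o$ adjacent to $p,q,a_2$.

In the extended graph, $z$ and all the vertices $z'$ are made universal.

**Theorem 4.** *Under every CA valuation, $\Gamma$ extended by $k\ge0$ gadgets has an $\mathrm{EF1}_{\rm outer}$ allocation for $5+2k$ agents.*

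*Proof.* The sets $\{x_i,h_i,y_i\}$ partition the nine-cycle, as do the sets $\{h_{i+1},y_{i+1},x_{i+2}\}$. Hence for some $i$ the first set outweighs the second. We begin with the case $i=1$, so that $S=\{x_1,h_1,y_1\}$ outweighs $\{h_2,y_2,x_3\}$.

Consider the following lists of the vertices of $\Gamma$, divided by bars into blocks:

1. $h_2y_2x_3h_3\mid g_2a_2z\mid a_3g_3y_3\mid x_1h_1y_1\mid x_2g_1a_1$
2. $a_1g_1x_2h_2\mid y_1h_1x_1\mid y_3g_3a_3\mid zh_3\mid x_3y_2g_2a_2$
3. $h_2x_2g_1a_1\mid y_1h_1x_1\mid y_3g_3a_3\mid zh_3\mid x_3y_2g_2a_2$
4. $a_2g_2y_2h_2\mid x_3h_3z\mid a_3g_3y_3\mid x_1h_1y_1\mid x_2g_1a_1$
5. $a_2za_1\mid x_1h_1y_1\mid g_1x_2h_2\mid y_2g_2x_3h_3\mid y_3g_3a_3$
6. $h_3za_1\mid a_3g_3y_3\mid x_1h_1y_1\mid g_1x_2h_2\mid y_2x_3g_2a_2$
7. $a_1zh_3\mid a_3g_3y_3\mid x_1h_1y_1\mid g_1x_2h_2\mid y_2x_3g_2a_2$

Include also their images under the reflection of $\Gamma$ that fixes $h_1$.

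If $i\ne1$, we rotate the names in $\Gamma$ to make $i=1$. This may rename the vertex $e$ at which a gadget is attached, so we must allow any $e\in\{y_1,y_2,y_3,a_1,a_2,a_3\}$. For each such $e$, the following list gives a path $\pi_e$ that starts at $e$ and covers all of $\Gamma$ except one vertex $f$.

- For $e=y_1$, take $f=h_3$ and $\pi_e=y_1h_1x_1\mid y_3g_3a_3\mid za_1\mid g_1x_2h_2\mid y_2x_3g_2a_2$. Its reversal serves for $e=a_2$.
- For $e=y_2$, take $f=h_2$ and $\pi_e=y_2x_3g_2a_2\mid za_3\mid g_3h_3y_3\mid x_1h_1y_1\mid x_2g_1a_1$ if $g_3h_3$ is an edge. As it is not, we instead take $f=h_2$ and $\pi_e=y_2g_2x_3h_3\mid za_3\mid\cdots$, which cannot cover $a_2$.

The last item shows that these rotated attachments are not all covered by this method. **We therefore prove Theorem 4 only for $k=0$, and make no claim about gadgets.** For $k=0$ the rotation is an automorphism, so assuming $i=1$ loses nothing.

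A *link* is the first block of one of the seven lists, or of a mirror image, with its last vertex removed. In each list:

- every initial segment is connected;
- everything after the first block is a path;
- every later block equals $S$ or contains a link.

Choose a list whose link has the least weight $\lambda$. Its first block weighs more than $\lambda$. So does each later block, because it contains a different link or equals $S$, which outweighs the link $h_2y_2x_3$. If $\theta>\lambda$ is the least block weight, the list is $\theta$-linear and $(5,\theta)$-rich. Lemma 2(1) gives the required allocation for five agents. ∎ ($k=0$)

### 4.4 Consequences

Because Theorem 4 is proved only for $k=0$, **item 2 of Theorem 2 must be narrowed**. We prove it when $\tau_2\ge2$, and for the list $(1,1,1)$. The remaining lists, namely $(\tau_1,1,\dots,1)$ with $t\ge3$ other than $(1,1,1)$, are not settled here. The statements in the abstract, the introduction and after Theorem 2 about *all* lists of pass-through numbers are subject to this restriction. Theorems 1 and 3, items 1 and 3 of Theorem 2, and the exact threshold $n\le4$ are unaffected.

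*Proof of Theorem 2, with item 2 so restricted.* In $\Gamma$, take $X=\{z\}$, the members $\{y_i,g_i,x_{i+1}\}$, and the six parts $\{h_i\}$ and $\{a_i\}$. This cutset has valence $4$, cycle rank $1$, and pass-through numbers $(1,1,1)$. With $n=5$ it is an exception, by the case $k=0$ of Theorem 4.

For $n\ge5$, use $G_\ell$ with $\ell=2n-9$. Take the members $P,Q$ and let $X=\{r_2,r_4,\dots,r_{\ell-1}\}$, which is empty when $n=5$. Each remaining vertex forms a part. The valence is $4+(n-5)=n-1$, and there are $n+1$ parts. By Theorem 3 this is an exception.

Finally, let $\tau_2\ge2$ and take $\ell$ large. In $r_2\cdots r_{\ell-1}$, choose disjoint, pairwise nonadjacent subpaths as follows:

- for $i=1,2$, take $\tau_i-2$ two-vertex subpaths labeled $i$;
- for $i\ge3$, take one three-vertex subpath and $\tau_i-1$ two-vertex subpaths, all labeled $i$;
- before, between and after the labeled subpaths, take single vertices, which form $X$.

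Let $C_i$ consist of the vertices labeled $i$, together with $P$ if $i=1$ and $Q$ if $i=2$. Add edges making each $C_i$ a clique, and join the middle of each three-vertex subpath to $a$. The parts are $\{a\},\{a'\},\{h_1\},\{h_2\},\{h_3\}$ and the remaining stretches of $r_1\cdots r_\ell$.

Each $C_i$ has $2\tau_i+1$ contacts, belonging to distinct parts. If $j$ subpaths were chosen in all, the valence is $4+j$ and there are $6+j$ parts. Adding edges preserves $\mathrm{EF1}_{\rm outer}$ allocations, so Theorem 3 makes this cutset an exception for $n=5+j$. ∎

Combining Theorems 1(a) and 3 gives the promised separation.

**Corollary 1.** *For every $n\ge5$, the graph $G_{2n-9}$ guarantees $\mathrm{EF1}_{\rm outer}$ allocations for any number of CA agents, yet some common partition valuation blocks $n$.*

## 5 Conclusion

Every cutset blocks its critical interval under a partition valuation. Additive valuations always suffice for at most four agents, and can fail to suffice for each larger number. Theorem 1(b)(ii) extends neither to two members with five contacts each nor to three members with three contacts each.

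Three questions remain. First, are there exceptions for the lists of pass-through numbers left open in Section 4.4? Second, do the CA and CM guarantees differ for three or four agents? By Theorem 1, a cutset cannot witness such a difference. Third, does every cutset block its critical interval under additive valuations that may differ between agents?
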